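# A sharp threshold for selecting jointly the number of change-points and the order of an AR(p) process

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the joint selection of the number of shifts in the mean of a Gaussian autoregression and of its order. The search runs over all segmentations whose segments have length at least $\Delta$, and over all orders up to $P$. We show that counting parameters does not measure the complexity of this model. When $P\gg\Delta\log\Delta$, the maximal log-likelihood ratio is equivalent to $-nP\log\cos(\pi/2\Delta)$, even for white noise. As a consequence, the modified BIC built on the exact likelihood passes from consistency to complete overfitting when $P$ is of order $\Delta\log n$. We find the exact constant when $\Delta=n^{o(1)}$; for $\Delta=2$ the threshold is $P=\log_2 n$. We then give the penalty term that restores consistency. Finally, we prove that the heuristic criterion of Chakar (2015), which segments a decorrelated series, is consistent on both sides of the threshold.

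## 1 Introduction

Mean shifts and serial correlation occur together in climate records (Lu et al., 2010) and in geodetic series (Williams, 2003). Each can be mistaken for the other, so the number of shifts and the noise model have to be chosen together.

We work in the framework of Chakar (2015):
$$
y_i=\mu^\star_i+\eta_i,\quad 1\le i\le n,\qquad \eta_i-\sum_{r=1}^{p^\star}\phi^\star_r\eta_{i-r}=\epsilon_i . \tag{1}
$$
The $\epsilon_i$ are i.i.d. $\mathcal N(0,\sigma^{\star2})$, and $(\eta_i)_{i\in\mathbb Z}$ is stationary and causal, of exact order $p^\star\ge0$. The vector $\mu^\star$ is piecewise constant, with $m^\star\ge0$ changes at $t_k^\star=\lfloor n\tau_k^\star\rfloor$. The levels, the fractions $\tau^\star_k$ and the law of the noise do not depend on $n$.

This model is fitted in two ways.

- One may maximize the exact Gaussian likelihood. Penalized criteria of this type are usually explored by genetic algorithms (Lu et al., 2010; Shi et al., 2022). Exact computations are available for given coefficients, in the AR(1) case (Romano et al., 2022; Grantham, 2026) or for a single change (Fan et al., 2026).
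- One may filter the series with estimated coefficients and segment the result as if it were independent (Chakar, 2015; Chakar et al., 2017). This was introduced as a tractable substitute for the first approach.

For a segmentation $\mathbf t$ with $m$ changes and segment lengths $n_0,\dots,n_m$, Chakar (2015) combines the modified BIC of Zhang and Siegmund (2007) with the Schwarz penalty for the order:
$$
\mathrm{pen}(\mathbf t,p)=m\log n+\frac12\sum_{k=0}^m\log n_k+\frac p2\log n. \tag{2}
$$
The derivation is heuristic, and consistency is not addressed. Schwarz-type criteria are known to be consistent for $m$ alone (Yao, 1988) and for $p$ alone (An et al., 1982). Cho and Fryzlewicz (2024) prove consistency for the number of changes in autoregressive noise, by applying such a criterion along a nested sequence of candidate segmentations. We know of no result on the global maximizer when the ranges of both $m$ and $p$ grow with $n$.

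Our aim is to decide when (2) is a valid penalty. Let $\mathcal A_n$ be the set of segmentations with all $n_k\ge\Delta$, and let $p$ range over $\{0,\dots,P\}$. The integers $\Delta$ and $P$ may depend on $n$. Throughout the paper,
$$
2\le\Delta=o(n),\qquad \max(p^\star,1)\le P\le n^\gamma\quad\text{for a fixed }\gamma<1/2. \tag{3}
$$
We shall prove that (2) is always valid for the decorrelated series. For the exact likelihood it omits the interaction term
$$
\Psi(m,p)=np\,h(m/n),\qquad h(s)=-\log\cos(\pi s/2),\quad 0\le s<1,
$$
which is about $\pi^2pm^2/(8n)$ when $m=o(n)$.

The reason is that $m$ levels can be chosen so that the residuals have no energy at frequencies below $\pi m/n$. A sequence with such a spectral gap can be predicted from $p$ past values with an error exponentially small in $p$. This last fact is due to Rosenblatt (1957), and its link with logarithmic capacity is developed by Babayan et al. (2021). It is also known that profiling out regression parameters distorts a time series likelihood (Tunnicliffe Wilson, 1989). Our contribution is to show that fitted change-points can create the gap, and that no other fit does better to first order.

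## 2 Maximum of the exact likelihood

We encode a causal autoregression by $b(z)=\sigma^{-1}(1-\sum_{r\le p}\phi_rz^r)=\sum_r b_rz^r$. Let $\mathcal B_p$ be the set of these polynomials, and let $b^\star$ be the true one. Let $Q_b$ be the inverse covariance matrix of $n$ consecutive values. Up to a constant, the log-likelihood is
$$
\ell(\mu,b)=\tfrac12\log\det Q_b-\tfrac12(y-\mu)^TQ_b(y-\mu).
$$
Let $E_{\mathbf t}$ be the space of vectors that are constant on the segments of $\mathbf t$. We put $\ell^\star=\ell(\mu^\star,b^\star)$ and
$$
R(\mathbf t,p)=\sup_{\mu\in E_{\mathbf t},\,b\in\mathcal B_p}\ell(\mu,b)-\ell^\star .
$$
We write "w.h.p." for "with probability tending to one".

**Theorem 2.1.** *If $P/(\Delta\log\Delta)\to\infty$, then*
$$
\frac{\max_{\mathbf t\in\mathcal A_n}R(\mathbf t,P)}{nP\,h(1/\Delta)}\longrightarrow1\quad\text{in probability.}
$$

For $\Delta=2$ the maximum is about $\frac12nP\log2$, although the model has fewer than $n+P+1$ parameters. The gain is the same as if every lag halved the innovation variance.

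The theorem follows from two bounds, which are used again in Section 3.

**Proposition 2.2.** *Let $0<\theta<1$. There is a constant $C$ such that w.h.p., for all $p\le P$, all $m$ and all $\mathbf t$ with $m$ changes,*
$$
R(\mathbf t,p)\le(1+o(1))\,np\,h\!\left(\frac{m+C(p+1)}{(1-\theta)n}\right)+\frac1\theta\log\binom nm+C\big(m+(p+1)\log n\big),
$$
*provided that the argument of $h$ is less than one. The $o(1)$ is uniform.*

Let $\mathbf t^\Delta\in\mathcal A_n$ have its changes at $\Delta,2\Delta,\dots,(\lfloor n/\Delta\rfloor-1)\Delta$.

**Proposition 2.3.** *Let $0<\theta\le1/4$ and $\Delta\le\sqrt n$. There is a constant $C$ such that w.h.p.*
$$
R(\mathbf t^\Delta,P)\ge(n-P)(P-p^\star)\,h\!\left(\frac{1-2\theta}\Delta\right)-C\,\frac n\Delta\log\Delta .
$$

The proofs are given in Sections 5.1 to 5.3.

*Remark 2.1.* Proposition 2.3 uses a single deterministic segmentation, so the effect does not come from the search over locations. The proof of Proposition 2.2 uses only the number and the dimensions of the spaces $E_{\mathbf t}$. It therefore applies to other linear regressions with autoregressive errors.

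## 3 Selecting the number of change-points and the order

A selection rule $(\widehat m,\widehat p)$ is *consistent* if $(\widehat m,\widehat p)=(m^\star,p^\star)$ w.h.p. We say that it *breaks down* if, for some $c>0$, we have $\widehat m\ge cn/\Delta$ and $\widehat p\ge cP$ w.h.p.

### 3.1 Criterion based on the exact likelihood

Define
$$
\kappa_n=\frac{P\,\Delta\,h(1/\Delta)}{\log n}\asymp\frac{P}{\Delta\log n}.
$$

**Theorem 3.1.** *Consider the rule that maximizes $R(\mathbf t,p)-\mathrm{pen}(\mathbf t,p)$ over $\mathbf t\in\mathcal A_n$ and $p\le P$.*

1. *Suppose that $\log\Delta=o(\log n)$. The rule is consistent if $\limsup\kappa_n<1$, and it breaks down if $\liminf\kappa_n>1$.*
2. *For arbitrary $\Delta$, it is consistent if $\limsup\kappa_n<1/55$. It breaks down if $\liminf\kappa_n>\kappa^+$, for a finite constant $\kappa^+$ that does not depend on $\Delta$ or $P$.*

*Remark 3.1.* The failure is not specific to (2). Suppose that $\kappa_n\to\infty$, and take any penalty of size $O((m+p+1)\log n)$, such as AIC, BIC or MDL. This penalty is $o(nPh(1/\Delta))$. Theorem 2.1 and Proposition 2.2, with $\theta$ arbitrarily small, then give $\widehat p/P\to1$ and $\widehat m\Delta/n\to1$ in probability.

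### 3.2 A corrected penalty

**Theorem 3.2.** *Let $\beta\ge0$, and consider the rule that maximizes $R(\mathbf t,p)-\mathrm{pen}(\mathbf t,p)-\beta\Psi(m,p)$ over the same set.*

1. *If $\beta\ge5$, it is consistent.*
2. *If $\log P=o(\log n)$, it is consistent for every $\beta>1$.*
3. *If $\beta<1$, it breaks down whenever $\kappa_n\to\infty$.*

### 3.3 Criterion based on the decorrelated series

Suppose that $y_{1-P},\dots,y_0$ are also observed, with the mean of the first segment. For $\Phi\in\mathbb R^p$, let
$$
SS_m(\Phi)=\min_{\mathbf t}\ \min_{\delta\in E_{\mathbf t}}\ \sum_{i=1}^n\Big(y_i-\sum_{r=1}^p\phi_ry_{i-r}-\delta_i\Big)^2,
$$
where $\mathbf t\in\mathcal A_n$ has $m$ changes. Let $\mathbf t_m(\Phi)$ be a minimizer. Given estimators $\overline\Phi_{m,p}\in\mathbb R^p$, the criterion of Chakar (2015, Section 4.2) is
$$
-\frac{n-m+1}2\log SS_m(\overline\Phi_{m,p})+\log\Gamma\Big(\frac{n-m+1}2\Big)-\mathrm{pen}\big(\mathbf t_m(\overline\Phi_{m,p}),p\big). \tag{4}
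$$

**Theorem 3.3.** *Suppose that $\overline\Phi_{m^\star,p^\star}$ is $\sqrt n$-consistent, or that it minimizes $SS_{m^\star}$ over $\mathbb R^{p^\star}$. The other $\overline\Phi_{m,p}$ may be arbitrary. Then the rule that maximizes (4) over all feasible $m$ and all $p\le P$ is consistent.*

Suitable $\sqrt n$-consistent estimators are given by Chakar (2015) and by Gallagher et al. (2022). The substitute is thus valid in a range where the criterion it was meant to approximate is not.

Theorems 3.1 and 3.2 are proved in Section 5.4, and Theorem 3.3 in Section 5.5.

*Remark 3.2.* All three theorems remain true if $\mathcal A_n$ is replaced by the set of segmentations with at most $n/\Delta$ segments, since the upper bounds use only this property. We do not determine the exact constant in Theorem 3.1 when $\Delta$ is a power of $n$.

## 4 Numerical values of the threshold

By Theorem 3.1, for fixed $\Delta$ the critical order is $\log n/(\Delta h(1/\Delta))$.

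| $\Delta$ | 2 | 3 | 4 | 5 | 10 | large |
|---|---|---|---|---|---|---|
| critical $P/\log n$ | 1.44 | 2.32 | 3.16 | 3.99 | 8.07 | $\sim8\Delta/\pi^2$ |

The common default $P=10\log_{10}n\approx4.34\log n$ lies above the threshold for every $\Delta\le5$. These values are asymptotic, and no simulation is reported. They concern the global maximizer of the likelihood, which a local search may miss. They do not cover implementations that estimate the levels by segment averages.

## 5 Proofs

We take $\sigma^\star=1$. A change of scale leaves $R$ unchanged, and alters (4) by a constant plus $O(m)$, which is negligible below.

The constants $c,C>0$ may depend on the true parameters and on $\gamma,\theta,\beta$, while $C_0$ is absolute. All $o(\cdot)$ terms are uniform in $(\mathbf t,p)$. Integrals over frequencies are taken with respect to $d\omega/2\pi$ on $(-\pi,\pi]$.

For a polynomial $b$, we write $\|b\|_\infty$ for its maximum modulus on the unit circle, and $\|b\|,\|b\|_1$ for the norms of its coefficient vector. We put $(b*x)_i=\sum_rb_rx_{i-r}$. The matrix $\Sigma=Q_{b^\star}^{-1}$ has its eigenvalues in $[c,C]$.

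We need some standard facts on $b\in\mathcal B_p$. The covariance $Q_b^{-1}$ is the Toeplitz matrix with symbol $|b|^{-2}$, so $\|Q_b\|\le\|b\|_\infty^2$. The prediction error decomposition gives $\det Q_b\le b_0^{2n}$ and
$$
x^TQ_bx=\sum_{i=p+1}^n(b*x)_i^2+\text{a nonnegative form in }x_1,\dots,x_p. \tag{5}
$$
Moreover $Q_b=L^TL-H^TH$, with $L_{ij}=b_{i-j}$ and $H_{ij}=b_{i+j-1}$ (Galbraith and Galbraith, 1974). Hence there are fixed matrices $M_{rs}$ such that
$$
Q_b=\sum_{r,s}b_rb_sM_{rs},\qquad\|M_{rs}\|\le2. \tag{6}
$$
Finally, $h$ is convex, and $h(s)\sim\pi^2s^2/8$ at zero. For $s\le1/2$ and $|x|\le1/2$, we have $h(s)\asymp s^2$ and $h((1+x)s)=(1+O(x))h(s)$.

### 5.1 Proof of Proposition 2.2

Let $E$ be a subspace of dimension $k$, with basis matrix $X$. Put
$$
Q_{b,E}=Q_b-Q_bX(X^TQ_bX)^{-1}X^TQ_b,
$$
so that $x^TQ_{b,E}x=\min_{v\in E}(x-v)^TQ_b(x-v)$. We need two lemmas.

**Lemma 5.1.** *Let $b\in\mathcal B_p$, and let $q_1\ge\dots\ge q_n$ be the square roots of the eigenvalues of $Q_b$. If $j\ge1$ and $s=(j+2p)/n<1$, then*
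$$
\log\frac{\|b\|_\infty}{q_j}\le1+7p^2h(s),\qquad\sum_{i\le j}\log\frac{q_i}{q_j}\le(n+14p^2)\,p\,h(s)+2p .
$$

**Lemma 5.2.** *For each integer $u\ge1$, the set $\{b\in\mathcal B_p:\|b\|_\infty\le e^u\}$ splits into at most $(Cn^6e^{2u})^{p+1}$ classes. Within a class, both $Q_b$ and $Q_{b,E}$ vary by at most $n^{-2}$ in operator norm.*

*Proof of Lemma 5.1.* The case $p=0$ is trivial. Let $N(x)=\#\{i:q_i>x\}$, and let $f(x)$ be the normalized measure of $\{|b|>x\}$ on the unit circle.

By (5), the form $x^TQ_bx$ and the squared norm of the circular convolution by $b$ are obtained by adding nonnegative forms of rank at most $p$ to the same form. By interlacing, $N(x)$ is within $p$ of the number of $n$th roots of unity at which $|b|>x$. The set $\{|b|>x\}$ consists of at most $p$ arcs. Therefore
$$
|N(x)-nf(x)|\le2p. \tag{7}
$$
In particular, the compact set $K=\{z:|z|=1,\ |b(z)|\le q_j\}$ has length at least $2\pi(1-s)$.

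We use two classical results (Ransford, 1995, Theorems 5.3.2 and 5.5.7).

- A compact subset of the unit circle of length $l$ has logarithmic capacity at least $\sin(l/4)$.
- If a polynomial of degree at most $p$ has modulus at most one on $K$, then its modulus is at most $e^{pG}$ everywhere. Here $G(z)=\int\log|z-\zeta|\,d\nu_K(\zeta)-\log\operatorname{cap}K\ge0$, and $\nu_K$ is the equilibrium measure of $K$.

For $|\zeta|=1$, the function $\log|z-\zeta|$ has mean zero on the circle. Hence
$$
\int\log^+\frac{|b|}{q_j}\le p\int G=-p\log\operatorname{cap}K\le p\,h(s). \tag{8}
$$
By Bernstein's inequality $\|b'\|_\infty\le p\|b\|_\infty$, we have $|b|\ge\|b\|_\infty/2$ on an arc of normalized measure $1/(2\pi p)$. With (8), this gives the first claim. By (7),
$$
\sum_{i\le j}\log\frac{q_i}{q_j}=\int_{q_j}^{\|b\|_\infty}N(x)\,\frac{dx}x\le n\int\log^+\frac{|b|}{q_j}+2p\log\frac{\|b\|_\infty}{q_j},
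$$
which gives the second. ∎

*Proof of Lemma 5.2.* By (6), the entries of both matrices are rational functions of $(b_0,\dots,b_p)$ of degree at most $2n+2$, with positive denominators. They are bounded by $e^{2u}$. Classify $b$ by the position of each entry relative to the multiples of $n^{-3}$. This is determined by the signs of at most $Cn^5e^{2u}$ polynomials.

A family of $N$ polynomials of degree at most $D$ in $p+1$ variables has at most $(C_0DN)^{p+1}$ sign patterns (Warren, 1968; Pollack and Roy, 1993). The lemma follows. ∎

*Proof of Proposition 2.2.* We bound a fractional moment of the likelihood ratio, in the manner of Barron and Cover (1991). Let $E=E_{\mathbf t\cup\mathbf t^\star}$, which has dimension $k\le m+m^\star+1$. Put
$$
R_b=\max_{\mu\in E}\ell(\mu,b)-\ell^\star=\tfrac12\log\det(Q_b\Sigma)+\tfrac12\eta^T(\Sigma^{-1}-Q_{b,E})\eta .
$$
Let $\lambda_i$ and $\lambda_i'$ be the decreasing eigenvalues of $\Sigma^{1/2}Q_b\Sigma^{1/2}$ and $\Sigma^{1/2}Q_{b,E}\Sigma^{1/2}$. Then $\lambda_i\asymp q_i^2$ and $\lambda_i'\ge0$. By interlacing, $\lambda_i'\ge\lambda_{i+k}$. A Gaussian integration gives
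$$
\mathbb Ee^{\theta R_b}=\prod_{i=1}^n\frac{\lambda_i^{\theta/2}}{(1-\theta+\theta\lambda'_i)^{1/2}}\le C^k\prod_{i\le k}\lambda_i^{\theta/2}\prod_{i>k}\frac{\lambda_i^{\theta/2}}{(1-\theta+\theta\lambda_i)^{1/2}} .
$$
Each factor of the last product is at most $\min(1,\theta^{-1/2}\lambda_i^{-(1-\theta)/2})$.

Take $j=\lceil(k+3(p+1))/(1-\theta)\rceil$ and $s=(j+2p)/n$. Then $s$ is at most the argument of $h$ in the statement. We obtain
$$
\log\mathbb Ee^{\theta R_b}\le Cj+\theta\sum_{i\le j}\log\frac{q_i}{q_j}+\big(\theta k-(1-\theta)(j-k)\big)\log^+q_j .
$$
The coefficient of $\log^+q_j$ is at most $-3(p+1)$. By Lemma 5.1,
$$
\log\mathbb Ee^{\theta R_b}\le W-3(p+1)\log^+\|b\|_\infty,\qquad W=Cj+\big(\theta n+C(p+1)^2\big)\,p\,h(s). \tag{9}
$$

Split each shell $u-1\le\log^+\|b\|_\infty<u$ into the classes of Lemma 5.2. In each class, choose a representative whose value of $\log\det Q_b$ is within one of the supremum. On the event $\Omega=\{\|\eta\|^2\le n^2\}$, which holds w.h.p., $R_b$ exceeds the value at its representative by at most one. Summing (9) over the representatives gives
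$$
\mathbb E\Big[\mathbf 1_\Omega\sup_be^{\theta R_b}\Big]\le e^{W+1}\sum_{u\ge1}\big(Cn^6e^{2u-3(u-1)}\big)^{p+1}\le e^W(Cn^6)^{p+1}.
$$
Apply Markov's inequality at level $n^{-3}\binom nm^{-1}$, and sum over $\mathbf t$ and $p$. Since $P^2=o(n)$, the proposition follows. ∎

### 5.2 Proof of Proposition 2.3

For $x\in\ell^2(\mathbb Z)$, write $\widetilde x(\omega)=\sum_jx_je^{ij\omega}$. A *cell* is a set of integers of the form $(j\Delta,(j+1)\Delta]$.

**Lemma 5.3.** *Fix two adjacent cells. For every real $x\in\ell^2(\mathbb Z)$ there is a real $v\in\ell^2(\mathbb Z)$, constant on each cell and equal on the two fixed cells, such that*
$$
\widetilde v=\widetilde x\ \text{ on }\ |\omega|<(1-\theta)\pi/\Delta,\qquad\|v\|^2\le C\int_{|\omega|\le\pi/\Delta}|\widetilde x|^2 .
$$

**Lemma 5.4.** *Let $0<\alpha<\pi$, $\rho=\sin(\alpha/2)$ and $q\ge0$. There is $g\in\mathcal B_q$ with $g_0=\cos^{-q}(\alpha/2)$ and $\int|g|^{-2}=1$, such that*
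$$
|g(e^{i\omega})|^2\le1+\frac{2\rho}{\sin(|\omega|/2)-\rho}\qquad(\alpha<|\omega|\le\pi).
$$

*Proof of Lemma 5.3.* A sequence with levels $(d_j)$ on the cells has squared norm $\Delta\|d\|^2$. Its transform is $\widetilde d(\Delta\omega)D(\omega)$, where $D(\omega)=\sum_{l=1}^\Delta e^{il\omega}$. On $|\omega|<\pi/\Delta$ we have $|D|\ge2\Delta/\pi$, and we define $\widetilde d(\Delta\omega)=\widetilde x(\omega)/D(\omega)$ there. By Parseval's identity,
$$
\Delta\|d\|^2\le\frac{\pi^2}4\int_{|\omega|\le\pi/\Delta}|\widetilde x|^2 .
$$
It remains to equalize two levels. Let $w_j=(-1)^j\sin(\theta\pi j)/(\theta\pi j)$, with $w_0=1$. Its transform vanishes on $|\omega|<(1-\theta)\pi$. Also $\|w\|^2=1/\theta$ and $w_0-w_1\ge1$. Adding to $d$ a translate of $w$, with a coefficient of modulus at most $2\|d\|$, makes the two levels equal. ∎

*Proof of Lemma 5.4.* Take the AR($q$) process of unit variance whose first $q$ partial autocorrelations all equal $-\rho$. The associated polynomials are those of Geronimus (Simon, 2005, Section 1.6). By the Durbin–Levinson recursion, $g=(1-\rho^2)^{-q/2}A_q$, where
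$$
\binom{A_q}{B_q}=\begin{pmatrix}1&\rho z\\ \rho&z\end{pmatrix}^q\binom11 .
$$
Let $z=e^{i\omega}$ with $\alpha<\omega\le\pi$, and put $x=\sin(\omega/2)$. Let $T$ be the above matrix divided by $e^{i\omega/2}\cos(\alpha/2)$. Then $\det T=1$ and $\operatorname{tr}T=2\cos\vartheta$, where $\cos\vartheta=\cos(\omega/2)/\cos(\alpha/2)$. By the Cayley–Hamilton theorem,
$$
T^q=\cos(q\vartheta)\,I+\frac{\sin q\vartheta}{\sin\vartheta}\,(T-\cos\vartheta\,I).
$$
Since $\cos(\alpha/2)\sin\vartheta=\sqrt{x^2-\rho^2}$, this gives
$$
|g(z)|=\Big|\cos q\vartheta+\sin q\vartheta\,\frac{-ix+\rho e^{i\omega/2}}{\sqrt{x^2-\rho^2}}\Big|\le\frac{x+\rho}{\sqrt{x^2-\rho^2}}.
$$
Squaring gives the claim. ∎

*Proof of Proposition 2.3.* Put $K=n/\Delta$, so that $K\ge\max(\Delta,P)$. Let $\eta^\circ$ equal $\eta$ on $[1,n]$ and zero elsewhere. Let $\mu^\circ\in E_{\mathbf t^\Delta}$ be obtained by moving the changes of $\mu^\star$ to the nearest multiples of $\Delta$. Extend $\mu^\star-\mu^\circ$ by zero; its squared norm is at most $C\Delta$.

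Apply Lemma 5.3 to $x=\eta^\circ+\mu^\star-\mu^\circ$, with two cells that cover the last segment of $\mathbf t^\Delta$. On $[1,n]$, the vector $\mu=\mu^\circ+v$ belongs to $E_{\mathbf t^\Delta}$. The residual $y-\mu$ is the restriction of
$$
e=x-v=\eta^\circ-v',\qquad v'=v-(\mu^\star-\mu^\circ).
$$
Take $b=b^\star g$, with $q=P-p^\star$ and $\alpha=(1-2\theta)\pi/\Delta$ in Lemma 5.4.

*The determinant.* The process encoded by $b$ has variance $\int|b|^{-2}\le C$. This bounds its first $P$ prediction variances, and the others equal $g_0^{-2}$. Hence
$$
\tfrac12\log\det Q_b\ge(n-P)\,q\,h(\alpha/\pi)-CP. \tag{10}
$$

*The quadratic form.* For $w\in\mathbb R^n$, the Cauchy–Schwarz inequality gives
$$
(w^T(y-\mu))^2\le\int|\widetilde w|^2|b|^{-2}\int|b|^2|\widetilde e|^2 .
$$
The first factor is $w^TQ_b^{-1}w$. Maximizing over $w$ shows that $(y-\mu)^TQ_b(y-\mu)\le\int|b|^2|\widetilde e|^2$.

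Now $\widetilde e$ vanishes on $|\omega|<(1-\theta)\pi/\Delta$. Outside this band, $\sin(|\omega|/2)-\rho\ge c|\omega|$. By Lemma 5.4,
$$
\int|b|^2|\widetilde e|^2\le\|b^\star*e\|^2+CZ_1+C\|v'\|^2,\qquad Z_1=\int_{|\omega|\ge\pi/2\Delta}\frac{|\widetilde{\eta^\circ}|^2}{\Delta|\omega|}.
$$
By Lemma 5.3, $\|v'\|^2\le C(Z_2+\Delta)$, where $Z_2=\int_{|\omega|\le\pi/\Delta}|\widetilde{\eta^\circ}|^2$.

Let $\zeta$ be the sequence with transform $|b^\star|^2\widetilde{\eta^\circ}$. Its support meets $K+O(1)$ of the intervals delimited by the cells and the true changes. Let $Z_3$ be the squared norm of its projection on the sequences that are constant on these intervals. Since $v'$ is such a sequence,
$$
\|b^\star*e\|^2\le\|b^\star*\eta^\circ\|^2+2\sqrt{Z_3}\,\|v'\|+C\|v'\|^2 .
$$
Each $Z_l$ is a nonnegative quadratic form in $\eta$, with bounded operator norm and trace at most $CK\log\Delta$. Its mean and variance are therefore at most $CK\log\Delta$. By Chebyshev's inequality, $Z_l\le CK\log\Delta$ w.h.p.

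Finally, $\ell^\star=-\frac12\|b^\star*\eta^\circ\|^2+O_P(1)$. Combining these bounds with (10) proves the proposition. ∎

### 5.3 Proof of Theorem 2.1

The assumption gives $P\to\infty$ and $\Delta=o(P)$. By (3), $P\log n=o(n/\Delta)$. For $m\le n/\Delta$, the remainder terms of both propositions are thus $O((n/\Delta)\log\Delta)$. This is negligible compared with $nPh(1/\Delta)\asymp nP/\Delta^2$. For small $\theta$, the ratio in the theorem therefore lies w.h.p. between $1-C_0\theta$ and $1+C_0\theta$. Let $\theta\to0$. ∎

### 5.4 Proof of Theorems 3.1 and 3.2

Write $d=m+p+1$ and $\mathrm{pen}^\star=\frac12(3m^\star+p^\star+1)\log n$. Then $\mathrm{pen}(\mathbf t,p^\star)\le\mathrm{pen}^\star$ for every $\mathbf t$ with $m^\star$ changes. If $m<\sqrt n$, then (3) gives
$$
Pd\log n=o(n). \tag{11}
$$

**Lemma 5.5.** *The following statements hold w.h.p.*

(a) *For all $p^\star\le p\le P$ and all $u=(u_0,\dots,u_p)$, with sums over either $1\le i\le n$ or $p<i\le n$,*
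$$
\sum_i(u*\eta)_i^2\asymp n\|u\|^2,\qquad\Big|nu_0-\sum_i\epsilon_i(u*\eta)_i\Big|^2\le Cn\|u\|^2(p+1)\log^{3/4}n .
$$
*Moreover $\sum_{i=1}^p\epsilon_i^2\le C(p+1)\log^{3/4}n$.*

(b) *Let $\zeta$ be one of the vectors $\epsilon$, $M_{rs}\eta$ or $(\eta_{i-r})_{1\le i\le n}$, with $r,s\le P$. Then $|\langle v,\zeta\rangle|\le C\|v\|\sqrt{k\log n}$ for all $k$ and all $v$ with at most $k$ constant pieces.*

(c) *For all $\mathbf t$, all $p\le P$ and all $b\in\mathcal B_p$, with $E=E_{\mathbf t\cup\mathbf t^\star}$, we have $\eta^T(Q_b-Q_{b,E})\eta\le C\|b\|^2_\infty\,d\log n$.*

**Lemma 5.6.** *For each deterministic pair $(\mathbf t,p)$, let $\chi^2_{\mathbf t,p}$ be a chi-square variable with at most $Cd$ degrees of freedom. Suppose that a random pair $(\mathbf t,p)$ satisfies the following w.h.p.:*

- *$m<\sqrt n$ and $p^\star\le p\le P$;*
- *each true change lies within $d\log^2n$ of a change of $\mathbf t$;*
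- *$\mathrm{pen}(\mathbf t,p)-\mathrm{pen}^\star\le\frac12\chi^2_{\mathbf t,p}+o(d\log n)$.*

*Then $(m,p)=(m^\star,p^\star)$ w.h.p.*

*Proof of Lemma 5.5.* (a) By the Hanson–Wright inequality, all the sums $\sum_{i=1}^n\eta_{i-r}\eta_{i-s}$ are w.h.p. within $C\sqrt{n\log n}$ of their means. Since $P\sqrt{n\log n}=o(n)$, the first claim follows.

Put $T_r=n\mathbf 1_{r=0}-\sum_{i=1}^n\epsilon_i\eta_{i-r}$. This is a centered Gaussian quadratic form with variance at most $Cn$, so $\mathbb ET_r^4\le Cn^2$. The variable $W_p=n^{-1}\sum_{r\le p}T_r^2+\sum_{i=1}^p\epsilon_i^2$ increases with $p$ and satisfies $\mathbb EW_p^2\le C(p+1)^2$. Markov's inequality at the $O(\log n)$ dyadic values of $p$ gives $W_p\le C(p+1)\log^{3/4}n$ for all $p\le P$, w.h.p. The remaining claims follow by the Cauchy–Schwarz inequality.

Omitting the first $p$ terms changes each of the sums above by $O(P\log n)=o(\sqrt n)$, which affects none of these bounds.

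(b) A union bound gives $|\sum_{i\in I}\zeta_i|\le C\sqrt{|I|\log n}$ for all intervals $I$. Apply the Cauchy–Schwarz inequality over the pieces of $v$.

(c) By homogeneity, assume that $\|b\|_\infty=1$. The matrix $Q_b-Q_{b,E}$ has norm at most one and rank $k\le Cd$. For fixed $b$, the form is thus dominated by $C\chi^2_k$. Take a union bound over $\mathbf t$, $p$ and the classes of Lemma 5.2, of which there are at most $n^{Cd}$ for each $d$. ∎

*Proof of Lemma 5.6.* Fix $(m,p)$. The second condition forces $j=m-m^\star\ge0$. We first sum $\prod_kn_k^{-3/8}$ over the segmentations that satisfy this condition.

Choose one change near each true change, in at most $(3d\log^2n)^{m^\star}$ ways. These changes cut the series into $m^\star+1$ blocks of length at least $cn$. In each block, choose the number of segments and the index of the longest one, in at most $C^d$ ways altogether. The longest segments have length at least $cn/d$. The lengths of the other $j$ segments then determine $\mathbf t$. Since $\sum_{l\le n}l^{-3/8}\le2n^{5/8}$,
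$$
\sum_{\mathbf t}\prod_kn_k^{-3/8}\le C^d(\log n)^{2m^\star}n^{5j/8-3(m^\star+1)/8}.
$$
We have $\mathbb P(\frac12\chi^2_{\mathbf t,p}>x)\le C^de^{-3x/4}$. Take
$$
x=\tfrac56j\log n+\tfrac12\sum_k\log n_k-\tfrac12(m^\star+1)\log n+d\sqrt{\log n}.
$$
The sum of these probabilities over $(\mathbf t,p)$ is at most $\sum_{d\ge1}C^d(\log n)^{2m^\star}e^{-\frac34d\sqrt{\log n}}$, which tends to zero.

The third condition therefore gives $j/6+(p-p^\star)/2\le o(d)$ w.h.p. Both terms on the left are nonnegative, and $d=j+(p-p^\star)+O(1)$. Hence both vanish. ∎

*Proof of Theorems 3.1 and 3.2.* We treat Theorem 3.1 as the case $\beta=0$. Fix a small $\theta>0$, and apply Proposition 2.2 with the parameters $11/20$ and $\theta$. Use $\log\binom nm\le m\log(en/m)$ and $(20/9)^2<5$. W.h.p., for all $\mathbf t\in\mathcal A_n$ and $p\le P$,
$$
R(\mathbf t,p)\le\begin{cases}C\sqrt n\log n,&m<\sqrt n,\\ 5\,\Psi(m,p)+(\tfrac{10}{11}+o(1))\,m\log n,&\sqrt n\le m\le n^{1-\theta^2},\\ (1+C_0\theta)\,\Psi(m,p)+(\theta+o(1))\,m\log n,&m>n^{1-\theta^2}.\end{cases} \tag{12}
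$$

*Step 1: breakdown.* In the three breakdown statements, $\kappa_n$ is bounded below. Thus $P\to\infty$ and $\Delta=o(P)$. By Proposition 2.3, the criterion at $(\mathbf t^\Delta,P)$ is w.h.p. at least
$$
\frac n\Delta\Big[(1-\beta-C_0\theta)\,\kappa_n\log n-(1+o(1))\log n-C\log\Delta\Big].
$$
In each case, for small $\theta$ and large $\kappa^+$, this is at least $c(n/\Delta)\kappa_n\log n=c\,nPh(1/\Delta)$.

By (12), the criterion is everywhere at most $5\Psi(m,p)+C\sqrt n\log n$. The second term is negligible because $\Delta=o(\sqrt n)$. Hence $\widehat p\,\widehat m^2\ge cP(n/\Delta)^2$. Since $\widehat p\le P$ and $\widehat m\le n/\Delta$, the rule breaks down.

*Step 2: in the consistency statements, $\widehat m<\sqrt n$.* Let $(\mathbf t,p)$ be the selected pair. Compare it with $(\mathbf t^\star,p^\star)$, for which $R\ge0$ and $\Psi=o(1)$. This gives
$$
R(\mathbf t,p)\ge\mathrm{pen}(\mathbf t,p)+\beta\Psi(m,p)-\mathrm{pen}^\star-1. \tag{13}
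$$
It suffices to show that $R\le\beta\Psi+(1-c)m\log n$ whenever $m\ge\sqrt n$. By convexity of $h$, we have $\Psi(m,p)\le\kappa_nm\log n$. The claim thus follows from (12) if $\beta\ge5$ or if $\limsup\kappa_n<1/55$.

In the two remaining cases $P=n^{o(1)}$, so $\Psi=o(m)$ in the second line of (12). The third line gives the claim for small $\theta$, because $\beta>1$ or $\limsup\kappa_n<1$.

*Step 3: the selected fit is close to the truth.* Choose $(\mu,b)$ within one of the supremum that defines $R(\mathbf t,p)$. Put $u=b-b^\star$ and $v=\mu-\mu^\star$. Then $\ell(\mu,b)-\ell^\star=U+V$, where
$$
U=\ell(\mu^\star,b)-\ell^\star,\qquad V=v^TQ_b\eta-\tfrac12v^TQ_bv .
$$
By (13), $U+V\ge-C\log n$.

We have $\frac12\log\det Q_b\le n\log b_0\le nu_0$ and $b*\eta=\epsilon+u*\eta$. Also $\ell^\star=-\frac12\sum_{i=1}^n\epsilon_i^2+O_P(1)$. Apply (5) and Lemma 5.5(a) at the order $\max(p,p^\star)$ to get
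$$
U\le-cn\|u\|^2+o(d\log n). \tag{14}
$$
By Lemma 5.5(c), $V\le C(1+P\|u\|^2)\,d\log n$. With (11), these bounds give $n\|u\|^2\le Cd\log n$, and hence $\|u\|_1=o(1)$. In particular $p\ge p^\star$.

Now (6) and Lemma 5.5(b) give
$$
V\le v^T\Sigma^{-1}\eta-\tfrac12v^T\Sigma^{-1}v+o(1)\big(\|v\|^2+d\log n\big).
$$
They also give $|v^T\Sigma^{-1}\eta|\le C\|v\|\sqrt{d\log n}$. Since $V\ge-Cd\log n$, we obtain $\|v\|^2\le Cd\log n$. The true jumps are fixed, so each true change lies within $Cd\log n$ of a change of $\mathbf t$.

*Step 4: conclusion.* For deterministic $\mathbf t$, the maximum of $2v^T\Sigma^{-1}\eta-v^T\Sigma^{-1}v$ over $v\in E_{\mathbf t\cup\mathbf t^\star}$ is a chi-square variable $\chi^2_{\mathbf t,p}$ with at most $Cd$ degrees of freedom. By Step 3, $U+V\le\frac12\chi^2_{\mathbf t,p}+o(d\log n)$. In view of (13), Lemma 5.6 applies. ∎

### 5.5 Proof of Theorem 3.3

Put $S_0=\sum_{i=1}^n\epsilon_i^2$ and $\bar p=\max(p,p^\star)$. Let $F=F_{\mathbf t,p}$ be the space of step vectors whose changes lie in $\mathbf t$ or at the points $t_k^\star+r$, $0\le r\le\bar p$. Its dimension is $m+O(p+1)$. It contains $a*\mu^\star$ for every polynomial $a$ of degree at most $\bar p$.

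**Lemma 5.7.** *W.h.p., for all $\mathbf t\in\mathcal A_n$, $p\le P$, $v\in F$, and all $a$ of degree at most $\bar p$ with $a_0=1$,*
$$
\|a*\eta-v\|^2\ge cn\max\big(1,\|a\|^2/P^2\big).
$$

*Proof.* We use a small-ball argument in the style of Mendelson (2015). For $w\in\mathbb R^{P+2}$, let $f_w$ be the minimum of $\|(w*\eta)_I\|$ over the sets $I\subset\{2,\dots,n\}$ with $|I|\ge n/3$.

Let $\|w\|=1$. Each $(w*\eta)_i$ has variance at least $c$. For small $c'$, the expected number of indices with $|(w*\eta)_i|\le c'$ is thus less than $n/12$. By Markov's inequality, the median of $f_w$ is at least $c'\sqrt{n/6}$.

As a function of a standard Gaussian vector, $f_w$ is $C\sqrt P$-Lipschitz. Gaussian concentration gives $\mathbb P(f_w<c\sqrt n)\le e^{-cn/P}$. The unit sphere has a $1/n$-net with at most $(3n)^{P+2}$ points, and moving to the net changes $f_w$ by $o(1)$ w.h.p. Since $P^2\log n=o(n)$, we get $f_w\ge c\sqrt n\|w\|$ for all $w$, w.h.p.

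Take $w(z)=(1-z)a(z)$. At least $n/3$ indices satisfy $v_i=v_{i-1}$, so $\|a*\eta-v\|^2\ge f_w^2/4$. Finally, $\|w\|\ge1$ and $\|a\|\le(P+1)\|w\|$. ∎

*Proof of Theorem 3.3.* We first have $SS_{m^\star}(\overline\Phi_{m^\star,p^\star})\le S_0+O_P(1)$. To see this, let $a$ be the filter of a $\sqrt n$-consistent estimator, and take $\delta=a(1)\mu^\star$. The residual equals $\epsilon+(a-b^\star)*\eta$, except at $m^\star p^\star$ fixed indices, where it differs by $O_P(1)$. Expanding the square gives the bound. A minimizer of $SS_{m^\star}$ does at least as well as $\Phi^\star$.

Next, consider $-\frac{n-m+1}2\log S_0+\log\Gamma(\frac{n-m+1}2)$ as a function of $m\le n/2$. By Stirling's formula, its increments are bounded w.h.p. The selected pair $(\mathbf t,p)$ and its sum of squares $SS$ therefore satisfy
$$
\mathrm{pen}(\mathbf t,p)-\mathrm{pen}^\star\le\frac{n-m+1}2\log\frac{S_0}{SS}+o(d\log n). \tag{15}
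$$

*Step 1: exclusion of $m\ge\sqrt n$.* We use the method of mixtures (de la Peña et al., 2004). Fix $(\mathbf t,p)$ with $m\ge\sqrt n$. Let the columns of $Z$ be the first $\bar p$ lags of $\eta$ and an orthonormal basis of $F$. Put $S=\min_\xi\|\eta-Z\xi\|^2$. Then $S\le S_0$, and $S\le SS$ if this pair is selected.

By Lemma 5.7, $S\ge cn$, and the optimal filter has norm at most $CP$. By Lemma 5.5(a), the optimal $\xi$ satisfies $\|\xi\|^2\le CnP^2$. With $\lambda=m/(nP^2)$, it follows that
$$
S_\lambda:=\min_\xi\big\{\|\eta-Z\xi\|^2+\lambda\|\xi\|^2\big\}\le S+Cm. \tag{16}
$$

Condition on $(\eta_i)_{i\le0}$. The $i$th row of $Z$ depends only on values before time $i$. Hence $(2\pi\sigma^2)^{-n/2}\exp(-\|\eta-Z\xi\|^2/2\sigma^2)$ is a probability density in $(\eta_1,\dots,\eta_n)$. So is its mixture over $\xi\sim\mathcal N(0,\sigma^2\lambda^{-1}I)$. The log-ratio of this mixture to the true density is
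$$
L=-n\log\sigma-\frac{S_\lambda}{2\sigma^2}-\frac12\log\det(I+\lambda^{-1}Z^TZ)+\frac{S_0}2,
$$
and $\mathbb P(L>x)\le e^{-x}$.

Summing over the segmentations with $m$ changes, we have
$$
\sum_{\mathbf t}\prod_kn_k^{-1/2}\le e^m\Big(\sum_{l\ge1}l^{-1/2}e^{-lm/n}\Big)^{m+1}\le e^m(\pi n/m)^{(m+1)/2}.
$$
A union bound then shows that w.h.p., for all such $(\mathbf t,p)$ and all $n\sigma^2\in\{1,\dots,n^2\}$,
$$
L\le\frac12\sum_k\log n_k+\frac m2\log\frac nm+o(m\log n).
$$
By Hadamard's inequality, $\log\det(I+\lambda^{-1}Z^TZ)\le m\log(nP^2/m)+o(m\log n)$.

Take $n\sigma^2=\lceil S_\lambda\rceil$. Use (16), together with $S\ge cn$ and $S_0-n\ge n\log(S_0/n)$. We obtain
$$
\frac n2\log\frac{S_0}S\le\frac12\sum_k\log n_k+m\log\frac{nP}m+o(m\log n)\le\mathrm{pen}(\mathbf t,p)-\Big(\frac12-\gamma-o(1)\Big)m\log n .
$$
This is incompatible with (15). Hence the selected $m$ is less than $\sqrt n$ w.h.p.

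*Step 2: the case $m<\sqrt n$.* Let $a$ and $\delta$ be the selected filter and intercept vector. Put $u=a-b^\star$, so that $u_0=0$, and put $v=\delta-a*\mu^\star\in F$. Then $SS=\|\epsilon+u*\eta-v\|^2$. By Lemma 5.5(b) and (11),
$$
|\langle v,u*\eta\rangle|\le C\|u\|_1\|v\|\sqrt{d\log n}=o(1)\big(n\|u\|^2+\|v\|^2\big).
$$
Expanding the square and using Lemma 5.5(a) gives
$$
SS-S_0\ge cn\|u\|^2+(1-o(1))\|v\|^2-2\langle v,\epsilon\rangle-o(d\log n). \tag{17}
$$
By (15), $SS-S_0\le Cd\log n$. With Lemma 5.5(b), this yields $n\|u\|^2+\|v\|^2\le Cd\log n$.

It follows that $\|u\|_1=o(1)$, so $p\ge p^\star$ and $a(1)\to b^\star(1)\ne0$. The vector $a*\mu^\star$ equals $a(1)\mu^\star$ except within $p$ of the true changes. The bound on $\|v\|$ therefore places a change of $\mathbf t$ within $Cd\log n$ of each true change.

Let $\chi^2_{\mathbf t,p}$ be the squared norm of the projection of $\epsilon$ on $F$. By (17), $S_0-SS\le\chi^2_{\mathbf t,p}+o(d\log n)$. Moreover $|S_0-SS|\le Cd\log n=o(n)$ and $S_0\sim n$. The right-hand side of (15) is thus at most $\frac12\chi^2_{\mathbf t,p}+o(d\log n)$. Lemma 5.6 completes the proof. ∎
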